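# What 3n − 6 Local Edges Can and Cannot Encode

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph constructions for geometric graph neural networks (GNNs) try to be sparse, rigid and local at once. We ask whether these goals can be met stably. We work to first order in the displacement of the points, on large *solid* clouds: separated sets of $n$ points that fill a bi-Lipschitz image of a cube.

For neighborhood geometry the answer is no. Any family of local scalar features that determines all neighbor distances with bounded condition number has at least $(3+\varepsilon)n$ members, where $\varepsilon>0$ depends on the bound. With $3n-6$ local features the condition number is at least $c(\log n)^{1/7}$.

For global shape the answer is yes, up to logarithms. A radial cutoff graph of sufficiently large constant radius contains a subgraph with exactly $3n-6$ edges whose hop distances match Euclidean distances up to a constant factor. Its stiffness is within a polylogarithmic factor of that of the whole cutoff graph. Bounded-degree genus-0 meshes lose a power of $n$ in both senses, even with dihedral angles.

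## Introduction

Rigidity theory explains when a sparse graph carries enough information to identify a point cloud (Sverdlov and Dym 2025; Wang et al. 2025). The shape of $n$ points in $\mathbb R^3$ has $3n-6$ degrees of freedom, which suggests a budget of $3n-6$ edges. The Fundamental Forms Graph (FFG) of *Improving Local Connectivity in Sparse and Rigid Graphs* (Anonymous) spends this budget on a genus-0 mesh, fitted so that hop distance resembles Euclidean distance. Its aim is to retain both neighborhood geometry and global shape without a dense radial cutoff.

Identifiability does not settle whether this aim can be met, because a large deformation may barely change the features. The natural benchmark is the radial cutoff graph that is being replaced. We compare with it in two ways, on solid clouds and to first order.

**Neighborhood geometry requires redundancy** (Theorem 0.1). A family of $3n+o(n)$ features, all but $o(n)$ of them local, cannot control all neighbor distances with a bounded condition number. This covers lengths, angles, torsions and learned descriptors, with arbitrary weights and with no periodicity assumption. The obstruction comes from the fact that a real cubic form has a nontrivial zero.

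**Global shape requires none** (Theorem 0.2). There are $3n-6$ short edges that reproduce the Euclidean metric up to a constant factor and have stiffness $n^{-2/3}/\operatorname{polylog} n$. The cutoff graph has stiffness of order $n^{-2/3}$. A bounded-degree FFG has stiffness $O(1/n)$ (Proposition 0.2).

## Background

This section fixes the class of clouds and proves two estimates used in both theorems.

**Definition 0.1.** *(Solid Cloud) A finite set $X\subset\mathbb R^3$ is $\Lambda$-solid if its points are at least $1$ apart and there is a $\Lambda$-bi-Lipschitz bijection $\Phi:[0,N]^3\to\Omega\supset X$ such that every point of $\Omega$ is within $\Lambda$ of $X$.*

Thus $n=|X|\asymp N^3$. Fix a radius $r\ge r_0(\Lambda)$, where $r_0$ is sufficiently large. Positive constants $c,C$ depend only on $\Lambda$ and $r$, and $n$ is large in terms of them. Cubes in a subdivision are half-open, and *adjacent* means sharing a face.

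**Strain and Stiffness** A displacement is a vector $v\in(\mathbb R^3)^X$. The *strain* of an edge is the derivative of its length,
$$(R_Gv)_{xy}=\langle v_x-v_y,\,x-y\rangle/|x-y|.$$
Strains vanish on the six-dimensional space $\mathfrak t$ of *twists* $t(x)=Wx+t_0$, with $W$ skew. The *stiffness* of a graph $G$ on $X$ is
$$\lambda(G)=\min_{v\notin\mathfrak t}\ \|R_Gv\|^2/\operatorname{dist}(v,\mathfrak t)^2.$$
This is the seventh smallest eigenvalue of $R_G^\top R_G$ (Jordán and Tanigawa 2022). The cutoff graph $G_r$ joins all pairs at distance at most $r$. Write
$$\mathcal E(v)=\|R_{G_r}v\|^2,\qquad Dv(x)=\max_{|y-x|\le r}|v_y-v_x|.$$

**Boxes and Tetrahedra** A *box* $b$ of side $h$ is the $\Phi$-image of an axis-parallel cube of side $h$. It contains the open ball of radius $\rho=h/2\Lambda$ about the image $o_b$ of the center. Put
$$|t|_b^2=|t(o_b)|^2+\rho^2\|W\|_F^2.$$
This is comparable to the mean of $|t|^2$ over $b$. The norms of adjacent equal boxes agree within a factor $\beta=\beta(\Lambda)\ge1$.

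Call a tetrahedron in $b$ *fat* if its inradius is at least $c\rho$. By compactness, every displacement of its vertices differs from a twist by at most $C$ times its strains. Also, the norm of a twist on its vertices is comparable to $|t|_b$. If $u_1,\dots,u_4$ are the unit vectors to its vertices from another point within distance $C\rho$, then
$$\max_i|\langle w,u_i\rangle|\ge c|w|\quad\text{for all }w\in\mathbb R^3, \tag{1}$$
because the tetrahedron has width at least $c\rho$ in every direction.

**Korn Inequalities** Let $\epsilon(u)$ be the symmetric part of $\nabla u$, for a Lipschitz field $u$. If $u$ has compact support, then $\|\nabla u\|_2^2\le2\|\epsilon(u)\|_2^2$. On a box of side $s$,
$$\min_{z\in\mathfrak t}\|u-z\|_2\le Cs\|\epsilon(u)\|_2.$$
This combines the Korn and Poincaré inequalities for John domains (Diening, Růžička, and Schumacher 2010). Boxes are John domains with constants depending only on $\Lambda$.

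**Lemma 0.1.** *(Gluing) Cut a box of side $s$ into boxes $b$ of side $h$, each carrying a twist $t_b$ with skew part $W_b$. Let $\Gamma^2=\sum|t_b-t_{b'}|_b^2$, summed over adjacent pairs. Then*
$$\min_{z\in\mathfrak t}\sum_b|t_b-z|_b^2\le C(s/h)^2\Gamma^2.$$
*If $t_b=0$ on all boundary boxes, then also $\sum_bh^2\|W_b\|^2\le C\Gamma^2$.*

*Proof.* Let $u=\sum_b\psi_bt_b$, where $(\psi_b)$ is a $C/h$-Lipschitz partition of unity subordinate to the concentric boxes of side $2h$. On $b$,
$$|u-t_b|+h|\nabla u-W_b|\le C\max_{b'\text{ touching }b}|t_{b'}-t_b|_b.$$
Hence $\|\epsilon(u)\|_2^2\le Ch\Gamma^2$. Apply the two Korn inequalities and use the display again. □

**Lemma 0.2.** *(Cutoff Graph) We have $\lambda(G_r)\asymp n^{-2/3}$. If $Q_0$ is a Euclidean cube of side at least $cN$ with $3Q_0\subset\Omega$, then $\|Dv\|^2\le C\mathcal E(v)$ for all $v$ supported in $Q_0$.*

*Proof.* Cut $\Omega$ into boxes of a constant side so large that each contains a fat tetrahedron with vertices in $X$. Take $r_0$ larger than the diameter of the union of two adjacent boxes. Let $t_b$ be the twist that best fits $v$ on the tetrahedron of $b$.

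By (1), nearby strains control $|v_x-t_b(x)|$ for every $x$ in $b$ or in an adjacent box. The sum of the squares of these errors, and hence $\Gamma^2$, is at most $C\mathcal E(v)$. The two parts of Lemma 0.1 now give $\lambda(G_r)\ge cN^{-2}$ and the bound on $Dv$.

For the upper bound, take $v_x=x-\bar x$, where $\bar x$ is the centroid. This field is orthogonal to $\mathfrak t$, with $\|v\|^2\ge cnN^2$ and $\mathcal E(v)\le Cn$. □

## Locally Stable Feature Families

**Definition 0.2.** *(Stable Family) A* measurement *is a linear functional $a_e$ of the displacement. It is* local *if it has a location $x_e\in X$ and depends only on the $v_y$ with $|y-x_e|\le r$. A finite family of measurements is* $\kappa$-stable *if*
$$\kappa^{-1}\mathcal E(v)\le\sum_ea_e(v)^2\le\mathcal E(v)\quad\text{for all }v.$$

The derivative of any scalar feature of a neighborhood, multiplied by any weight, is a local measurement. Stability says that the features and the list of all neighbor distances change by comparable amounts.

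**Theorem 0.1.** *(Necessary Redundancy) Let $X$ be $\Lambda$-solid. A $\kappa$-stable family with $g$ nonlocal members has at least*
$$3n+e^{-C\kappa^7}n-3\kappa g-Cn^{2/3}$$
*members. In particular, a stable family of at most $3n$ local measurements has $\kappa\ge c(\log n)^{1/7}$.*

*Proof.* Let $A$ and $B$ collect the local and the nonlocal measurements. All measurements vanish on translations. Applying the upper stability bound to $(v-v_x)\mathbf 1_{\{|\cdot-x|\le r\}}$ gives
$$\sum_{e:\,x_e=x}a_e(v)^2\le C\,Dv(x)^2. \tag{2}$$

Any large Euclidean cube $q\subset\Omega$ can be cut into a grid of cubes of side between $3\Lambda$ and $6\Lambda$. Each contains a point of $X$, and points in adjacent ones are within $r$. If $q$ has side $\ell$ and $m_q$ is the mean of $w$ on $X\cap q$, the Poincaré inequality for the grid gives
$$\sum_{x\in X\cap q}|w_x-m_q|^2\le C\ell^2\sum_{x\in X\cap q}Dw(x)^2. \tag{3}$$

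Set $k=\lceil C_1\kappa^{3/2}\rceil$, where $C_1$ is a large constant chosen last.

*Step 1: effective elastic moduli.* For a cube $q$, let $|q|$ be its volume and $E(q)$ the set of local measurements located in it. Let $V(q)$ be the space of displacements supported in $q$ at distance more than $r$ from its boundary. Only members of $E(q)$ among the local measurements see $V(q)$.

Identify a matrix $F\in\mathbb R^{3\times3}$ with the displacement $x\mapsto Fx$. Let $\sigma_{q,F}$ be the component of $(a_e(F))_{e\in E(q)}$ orthogonal to $AV(q)$. Thus $\sigma_{q,F}=A(F+v_{q,F})$ on $E(q)$ for some $v_{q,F}\in V(q)$. Define an operator $\nu_q$ on $\mathbb R^{3\times3}$ by
$$|q|\,\langle F',\nu_qF\rangle=\langle\sigma_{q,F'},\sigma_{q,F}\rangle=\sum_{e\in E(q)}a_e(F')\,\sigma_{q,F}(e). \tag{4}$$
By (2), $0\preceq\nu_q\preceq CI$.

Cut a cube $Q$ into children $q$ whose side is $k^3$ times smaller. Let $\bar\nu$ be the average of the $\nu_q$, and let $\sigma'_F$ be the concatenation of the $\sigma_{q,F}$. Since $\sigma'_F-\sigma_{Q,F}\in AV(Q)$, Pythagoras gives
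$$\|\sigma'_F-\sigma_{Q,F}\|^2=|Q|\,\langle F,(\bar\nu-\nu_Q)F\rangle. \tag{5}$$
So $\bar\nu\succeq\nu_Q$. Put $\Psi(\nu)=\operatorname{tr}\nu+\operatorname{tr}\nu^2$. As $\operatorname{tr}(\nu_Q(\bar\nu-\nu_Q))\ge0$,
$$\operatorname{def}(Q):=\operatorname{tr}(\bar\nu-\nu_Q)+\operatorname{avg}_q\|\nu_q-\nu_Q\|_F^2\le\operatorname{avg}_q\Psi(\nu_q)-\Psi(\nu_Q).$$

Take $L=\lceil Ck^4\rceil$ successive subdivisions, starting at side $S=k^{3L+1}$ and ending at side $k$. Note that $S\le e^{C\kappa^7}$. We may assume $S\le cN$, since otherwise the theorem follows from the rank bound $3n-6$. Choose $Q_0$ as in Lemma 0.2 and tiled by cubes of side $S$.

The averaged bounds on the defects telescope, and $0\le\Psi\le C$. At some level, therefore, at least half of the cubes have $\operatorname{def}(Q)\le k^{-4}$.

At that level the spaces $V(Q)$ are mutually $\mathcal E$-orthogonal. Each measurement has norm at most $1$ with respect to $\mathcal E$, so Bessel's inequality gives
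$$\sum_Q\ \max_{0\ne v\in V(Q)}\|Bv\|^2/\mathcal E(v)\le g.$$
Discard the at most $2\kappa g$ cubes on which this maximum exceeds $1/2\kappa$. There remain at least $cn/S^3-2\kappa g$ *good* cubes, which satisfy
$$\operatorname{def}(Q)\le k^{-4},\qquad\|Dv\|^2\le C\kappa\|Av\|^2\quad(v\in V(Q)). \tag{6}$$

Fix a good cube $Q$ of side $s$, and write $\nu=\nu_Q$. Put the origin at its center, and let $x_q$ be the center of a child $q$. Fix a smooth $\chi:\mathbb R^3\to[0,1]$ that equals $1$ on $[-\frac18,\frac18]^3$ and is supported in $[-\frac14,\frac14]^3$. For a unit vector $\xi$, let
$$\varphi(x)=\chi(x/s)\cos(2\pi k\,\xi\cdot x/s).$$
A fixed fraction of the children have $|\varphi|\ge1/2$ throughout.

*Step 2: every plane wave costs energy.* Let $a,\xi$ be unit vectors, and define
$$u(x)=\frac{s}{2\pi k}\chi(x/s)\sin(2\pi k\,\xi\cdot x/s)\,a,\qquad F_q=\varphi(x_q)\,a\otimes\xi.$$
Within distance $r$ of $q$ we have $|\nabla u-F_q|\le C/k$. The displacement $w=u+\sum_qv_{q,F_q}$ lies in $V(Q)$. By (2), (4) and (6),
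$$\|Aw\|^2\le C|Q|\big(\langle a\otimes\xi,\nu(a\otimes\xi)\rangle+k^{-2}\big).$$

Choose a coordinate $i$ with $|\xi_i|\ge1/2$. Consider a child of side $\ell\ge k$ on which $|\varphi|\ge1/2$. The grid used for (3) supplies $c\ell^2$ disjoint chains crossing it in direction $i$. Each has at most $C\ell$ steps, all of length at most $r$.

At the ends of these chains $w=u$, so $w$ changes by at least $c\ell$ along each. Cauchy–Schwarz, summed over chains and children, gives $\|Dw\|^2\ge c|Q|$. Comparing with (6),
$$\langle a\otimes\xi,\nu(a\otimes\xi)\rangle\ge c/\kappa. \tag{7}$$

*Step 3: parity.* Let $\tau_1,\tau_2,\tau_3$ be orthonormal eigenvectors for the three largest eigenvalues of $\nu$. The function $\det(\tau_1\xi,\tau_2\xi,\tau_3\xi)$ is odd in $\xi$, so it vanishes at some unit vector $\xi$. Choose a unit vector $a$ orthogonal to all three $\tau_i\xi$. Then $a\otimes\xi$ is orthogonal to $\tau_1,\tau_2,\tau_3$. By (7), the *fourth* largest eigenvalue of $\nu$ is at least $c/\kappa$.

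The span of the top four eigenvectors contains a unit matrix $\tau$ with $\tau e_1=0$, since this imposes three linear conditions. Write $\tau=\nu F$ with $F$ in that span. Then
$$|F|\le C\kappa,\qquad\langle F,\nu F\rangle\ge c.$$

*Step 4: an approximate relation among the measurements.* Now take $\xi=e_1$ in $\varphi$. Define $\sigma(e)=\varphi(x_e)\sigma_{Q,F}(e)$ on $E(Q)$, and extend it by zero. We have $k^{-2}|F|^2\le C/C_1^2$. So (4)–(6), applied on the children where $|\varphi|\ge1/2$, give $\|\sigma\|^2\ge c|Q|$.

We claim that every displacement $w$ satisfies
$$|\langle\sigma,Aw\rangle|\le C\kappa k^{-1}|Q|^{1/2}\|Dw\|. \tag{8}$$
Subtract a constant so that $m_Q=0$, and put $H_q=m_q\otimes\nabla\varphi(x_q)$. By (3),
$$\sum_q|q||m_q|^2\le Cs^2\|Dw\|^2,\qquad\sum_q|q||H_q|^2\le Ck^2\|Dw\|^2.$$
For $x\in q$ and $|y-x|\le r$, Taylor's formula bounds $|\varphi(y)w_y-\varphi(x)w_y-H_q(y-x)|$ by
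$$\frac{Ck}{s}\big(Dw(x)+|w_x-m_q|\big)+\frac{C}{ks}|m_q|.$$
By (3), this bound has $\ell^2$ norm at most $C\|Dw\|/k$ over $X\cap Q$.

Since $\varphi w\in V(Q)$, we have $\langle\sigma_{Q,F},A(\varphi w)\rangle=0$. Use (2) and $\|\sigma_{Q,F}\|\le C\kappa|Q|^{1/2}$. Up to an error allowed by (8), we obtain
$$-\langle\sigma,Aw\rangle=\sum_q\sum_{e\in E(q)}\sigma_{Q,F}(e)\,a_e(H_q).$$
Replace $\sigma_{Q,F}$ by $\sigma'_F$, apply (4), and then replace each $\nu_q$ by $\nu$. By (5) and (6), each replacement costs at most $Ck^{-2}|F||Q|^{1/2}\cdot k\|Dw\|$, which (8) allows. What remains is
$$\sum_q|q|\,\langle m_q,\tau\nabla\varphi(x_q)\rangle.$$

Because $\tau e_1=0$,
$$\tau\nabla\varphi(x)=s^{-1}\cos(2\pi kx_1/s)\,\tau(\nabla\chi)(x/s).$$
Group the children into cubes $p$ of side $s/k$. The cosine sums to zero over the centers in each $p$. So the vectors $\tau\nabla\varphi(x_q)$ have size $O(1/s)$ and average $O(1/ks)$ on $p$. Write $m_q=m_p+(m_q-m_p)$ and apply (3) on $Q$ and on each $p$. Both contributions are at most $Ck^{-1}|Q|^{1/2}\|Dw\|$. This proves (8).

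*Step 5: counting.* Let $E_0$ be the set of local measurements located within $r$ of $Q_0$. As $w$ ranges over displacements supported in $Q_0$, the vectors $(Aw,Bw)$ form a subspace of $\mathbb R^{E_0}\oplus\mathbb R^g$ of dimension $3|X\cap Q_0|$. Let $P$ be the projection onto its orthogonal complement.

For such $w$, Lemma 0.2 and stability turn (8) into
$$|\langle\sigma,Aw\rangle|\le C\kappa^{3/2}k^{-1}\|\sigma\|\,\|(Aw,Bw)\|\le\tfrac12\|\sigma\|\,\|(Aw,Bw)\|.$$
Thus $\|P\sigma\|^2\ge\frac34\|\sigma\|^2$. Different good cubes give vectors with disjoint supports, so
$$|E_0|+g-3|X\cap Q_0|=\operatorname{tr}P\ge\tfrac34\big(cn/S^3-2\kappa g\big).$$
The measurements in $E_0$ involve at most $|X\cap Q_0|+CN^2$ points. Hence they satisfy at least $cn/S^3-3\kappa g-CN^2$ independent linear relations. The whole family has rank $3n-6$, and its size is its rank plus the number of its independent relations. □

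**Sharpness** The constant $3$ is the exact threshold. Batson, Spielman, and Srivastava (2012) show that a rank-$m$ sum of squares of linear forms is approximated within a factor $O(\varepsilon^{-2})$ by a reweighted sum of $\lceil(1+\varepsilon)m\rceil$ of them, for $0<\varepsilon<1$. So $(3+\varepsilon)n$ weighted edges of $G_r$ can be $O(\varepsilon^{-2})$-stable. Theorem 0.1 shows that this threshold is not attained.

The proof takes place in the interior of the cloud, and Step 3 fails in the plane. On $\mathbb Z^2$, use forward and backward differences to form the two measurements $\partial_1^+v_1-\partial_2^+v_2$ and $\partial_2^-v_1+\partial_1^-v_2$ at each point. They vanish on rigid motions. For finitely supported $v$, summation by parts shows that their squares sum to exactly $\|\partial_1^+v\|^2+\|\partial_2^+v\|^2$.

## Local Rigid Graph Construction

We now show that the global shape can be retained with no redundancy at all.

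**Theorem 0.2.** *(Stiff Local Graphs) If $X$ is $\Lambda$-solid and $n$ is large, then $G_r$ has a spanning subgraph $G$ such that:*

1. *$G$ has exactly $3n-6$ edges and degree at most $C$;*
2. *its hop distance satisfies $c|x-y|\le d_G(x,y)\le C|x-y|$ for all $x,y\in X$;*
3. *$\lambda(G)\ge\lambda(G_r)/(\log n)^C$.*

We first build small frameworks that approximately impose a prescribed linear equation. We then write a well-conditioned system with no redundant equation. Finally we realize each equation by a chain of small frameworks, each correcting the error of the previous one.

**Cells and Blocks** Let $h_0$ be a large constant. Let $m=2^J$ be the largest power of two not exceeding $N/(h_0\log^2N)$, and put $K=\lfloor N/mh_0\rfloor\asymp\log^2N$. Cut $\Omega$ into $m^3$ equal boxes, called *blocks*. Cut each block into $K^3$ *cells*, whose side lies in $[h_0,2h_0]$. We write $\lesssim$ for an inequality up to a factor $C(\log n)^C$.

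Fix points $p_0,\dots,p_4$ of norm less than $1/2$, no four coplanar, and a small $\eta>0$. A point of $X$ in a cell $\gamma$ has *type* $i$ if it is within $\eta\rho$ of $o_\gamma+\rho p_i$. Both $\eta$ and the number of typed points needed per cell will be independent of $h_0$. We choose $h_0$ last, so that unused points of every type are always available.

**Docks and Bodies** A *dock* consists of five points of one cell, one of each type, with all edges but one. Its nine strains control its distance from a twist.

Consider two docks in adjacent cells. If a twist $z$ has $\langle z(x),x-y\rangle=0$ for all $x$ in the first and all $y$ in the second, then it vanishes on the first, and so $z=0$. Hence six suitable edges between the docks control the difference of their twists. The bound is uniform by compactness.

A *body* consists of one dock in each cell of a connected set of at most $7K^3$ cells, joined in this way along a spanning tree. A body with $l$ points has $3l-6$ edges. Summing along the tree shows that for every $v$ it has a twist $t$ with
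$$\|v-t\|_{\rm body}\lesssim\|\text{strains of the body}\|. \tag{9}$$

**Lemma 0.3.** *(Joint) For every $\delta>0$ there are $\eta>0$ and $C_\delta$ with the following property. Take $2\le d\le20$ disjoint docks in a cell and a linear map $T:\mathfrak t^{d-1}\to\mathfrak t$ of norm at most $3$ in the cell norm. One can add $l\le C_\delta$ points of the cell and $3l+6$ edges, each meeting a new point, so that some linear $T'$ with $\|T'-T\|\le\delta$ satisfies*
$$|T'\tau|\le C_\delta E,\qquad\|v-t_1\|_{\rm new\ points}\le C_\delta(E+|\tau|)$$
*for all displacements $v$ and twists $t_1,\dots,t_d$. Here $\tau=(t_s-t_1)_{s\ge2}$, and $E$ is the norm of the new strains plus $\sum_s\|v-t_s\|_{{\rm dock}\ s}$.*

*Proof.* Rescale so that $o_\gamma=0$ and $\rho=1$. First place every point of type $i$ exactly at $p_i$. We only join points of different types, so all strains are defined.

Choose nonzero $\mu_i$ with $\sum\mu_i=0$ and $\sum\mu_ip_i=0$. A point of type $i$ with displacement $v$ has four *ports*
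$$v^j=\mu_i\mu_j\langle p_i-p_j,v\rangle,\qquad j\ne i.$$
They sum to zero, and any three are coordinates for $v$. We say that this port has *color* $ij$. The strain between $x$ of type $i$ and $y$ of type $j$ is a nonzero multiple of $v_x^j+v_y^i$. The six ports of colors $ij$ with $1\le i<j\le4$ are coordinates on $\mathfrak t$.

Attach a new point of type $i$ to three earlier points whose types are distinct and differ from $i$, and hold the three strains at zero. This gives two operations.

- *Copy.* Use a neighbor whose port of color $ji$ has value $f$, and two points of dock 1. The new port of color $ij$ has value $-f$.
- *Add.* Use neighbors of the three types $l\notin\{i,j\}$, whose ports of colors $li$ have values $f_l$. The new port of color $ij$ has value $\sum_lf_l$.

Let dock $s$ move by $t_s$, with port values $z^s_{ij}$. Let $\mathcal D_{ij}$ be the set of linear forms $f(t_1,\dots,t_d)$ such that these operations can produce $z^1_{ij}+f$ in color $ij$. It contains $0$ and each $z^s_{ij}-z^1_{ij}$. The two operations give
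$$\mathcal D_{ij}=-\mathcal D_{ji},\qquad\mathcal D_{ij}\supseteq\sum_{l\notin\{i,j\}}\mathcal D_{li}.$$
For distinct $i,j,l$ it follows that $\mathcal D_{li}\subseteq\mathcal D_{ij}\subseteq\mathcal D_{jl}\subseteq\mathcal D_{li}$. So all the sets coincide, and they form an additive group. This group contains every integer linear form $f$ in the coordinates of $\tau$.

Produce $z^1_{12}+f$ in color $12$, copy it twice, and join the last point to the type-2 point of dock 1. The strain of this extra edge is a fixed nonzero multiple of $f$.

Approximate $T$ within $\delta/2$ by a member of a fixed finite set of rational matrices. Clear denominators and apply the construction to each of its six rows. This uses three edges per new point and six extra edges.

Now return to the true positions. For small $\eta$, the attaching edges still form an invertible triangular system. So the new displacements are bounded linear functions of the dock displacements and the attaching strains.

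Let $T'\tau$ be the six extra strains, rescaled as before, when the docks move by the $t_s$ and the attaching strains vanish. This depends only on $\tau$, because adding a common twist changes no strain. There are finitely many graphs to consider, so continuity gives $\|T'-T\|\le\delta$ for small $\eta$. Both estimates follow by linearity. □

**A System Without Redundancy** Index the blocks by $\{1,\dots,m\}^3$. Let $Q_k=(2^{k-2},2^k]^3\cap\mathbb Z^3$ for $0\le k\le J$, and let $Q_{J+1}$ contain all blocks. Then $Q_0$ is a single block, and each block lies in at most three of these sets.

Both $Q_k$ and $Q_k\cap Q_{k-1}$ are cubes of side comparable to $2^k$, within distance $C2^k$ of the origin. So for a constant twist $z$, the norms $\|z\|_Q^2=\sum_{b\in Q}|z|_b^2$ satisfy
$$\|z\|_{Q_k}\le C\|z\|_{Q_k\cap Q_{k-1}},\qquad\|z\|_{Q_k}\le C\|z\|_{Q_l}\quad(k\le l). \tag{10}$$

Introduce an unknown twist $t_k(b)$ for each $b\in Q_k$. Introduce another, written $t_k(b)+j_k(e)$, for each grid edge $e=(b,b')$ of $Q_k$, oriented in the positive direction. Both have *home* $b$ and are measured in $|\cdot|_b$.

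Put $\nabla t_k(e)=t_k(b')-t_k(b)$. Lemma 0.1 gives
$$\theta\operatorname{dist}(t_k,\mathfrak t)\le\|\nabla t_k\|,\qquad\theta=c/m.$$
Let $P_k$ restrict to $Q_k\cap Q_{k-1}$ and extend by zero to $Q_k$. For $k\ge1$, our equations are the components of
$$f_k=\nabla t_k-\theta j_k,\qquad g_k=\nabla^*j_k+\theta P_k(t_k-t_{k-1}).$$
There is one twist-valued equation for each unknown except $t_0$. Each involves at most $18$ unknowns, whose homes are in one block and its neighbors. Its coefficients are bounded in that block's norm, and it is unchanged when a common twist is added to all unknowns.

**Lemma 0.4.** *(Conditioning) Let $U$ be the $\ell^2$ distance of the vector of unknowns from the constant vectors. Then $U\lesssim m\|(f,g)\|$.*

*Proof.* Put $\omega=\|(f,g)\|/\theta$. Let $z_k$ be the constant twist nearest to $t_k$, and let $e_k=\|t_k-z_k\|$, so $e_0=0$. For $k\ge1$, set
$$w=t_k-z_{k-1},\qquad a=\|\nabla w\|/\theta,\qquad b=\|P_kw\|.$$
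Then $e_k\le a$. By (10), both $\|z_k-z_{k-1}\|_{Q_k}$ and $\|w\|$ are at most $C(a+b)$.

Pair $g_k$ with $w$, substitute $j_k=(\nabla w-f_k)/\theta$, and divide by $\theta$. This yields
$$a^2+b^2\le be_{k-1}+C\omega(a+b).$$
Completing squares gives $a\le\frac12e_{k-1}+C\omega$ and $b\le e_{k-1}+C\omega$. By induction, $e_k\le C\omega$ uniformly in $k$. The same bound follows for $\|j_k\|$ and $\|z_k-z_{k-1}\|_{Q_k}$. By (10), $\|t_k-z_{J+1}\|\le CJ\omega$. Sum over the $J+2$ values of $k$. □

**Realizing the Equations** For each unknown, build a body over all cells of its home block and the adjacent blocks. Set $\alpha=1/8\beta$ and $\delta=\alpha/4\beta^2$, and take $\eta$ from Lemma 0.3.

Write one equation as $F\tau$, where $\tau$ lists the differences between the twists of its bodies and the twist of the first. Choose a row of cells $\gamma_1,\dots,\gamma_K$ in its block. All its bodies have docks in these cells. Divide $F$ by a factor $\lesssim1$ to get a map $F_1$ of norm at most $1$ in $\gamma_1$.

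For $1\le i<K$, add an auxiliary body on the two cells $\gamma_i,\gamma_{i+1}$. Let $y_i$ be its twist minus that of the first body. Put $y_0=y_K=0$.

For $i=1,\dots,K$ in turn, build a joint in $\gamma_i$ with target $F_i\tau-y_{i-1}+\alpha y_i$. The map actually obtained has the form
$$Z_i=G_i\tau-B_iy_{i-1}+A_iy_i,$$
where $G_i,B_i,A_i$ are within $\delta$ of $F_i,I,\alpha I$, and $B_1=I$. For $i<K$, define the next target by
$$F_{i+1}=A_i^{-1}(B_iF_i-G_i).$$
Its norm in $\gamma_{i+1}$ is at most $4\beta^2\delta/\alpha=1$, so the process can continue.

Put $d_i=y_i-F_{i+1}\tau$ for $0\le i<K$. Substitution gives
$$Z_i=A_id_i-B_id_{i-1}\quad(i<K),\qquad Z_K=(G_K-B_KF_K)\tau-B_Kd_{K-1}.$$
Since $\|B_i^{-1}A_i\|\le4\alpha=1/2\beta$, we obtain
$$|d_{i-1}|_{\gamma_i}\le\tfrac12|d_i|_{\gamma_{i+1}}+2|Z_i|,\qquad|d_{K-1}|_{\gamma_K}\le2|Z_K|+|\tau|_{\gamma_K}.$$
Now $d_0=-F_1\tau$, and the cell and block norms involved agree up to a factor $\lesssim1$. Therefore
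$$|F\tau|\lesssim\sum_i|Z_i|+2^{-K}|\tau|,\qquad\max_i|y_i|\lesssim\sum_i|Z_i|+|\tau|. \tag{11}$$

Do this for every equation, always with unused points, and call the resulting graph the *core*. Each cell receives an absolutely bounded number of docks and joints, as the choice of $h_0$ required.

*Proof of Theorem 0.2.* Each equation uses $K$ joints and $K-1$ auxiliary bodies. There is one more unknown than there are equations. So bodies outnumber joints by exactly one, and a core with $n'$ points has $3n'-6$ edges.

Let $v$ be a displacement whose strains on the core have norm $E$. Give each body its twist from (9). Each dock meets boundedly many joints, so Lemma 0.3 gives $\sum|Z_i|^2\lesssim E^2$, summed over all joints. Also $\sum|\tau|^2\lesssim U^2$, summed over all equations. By Lemma 0.4 and (11),
$$U\lesssim m(E+2^{-K}U).$$
Since $K\asymp\log^2N$, the last term can be absorbed. Hence $U\lesssim mE$. Now (9), the second part of (11), and the second estimate of Lemma 0.3 give one twist $z$ with
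$$\|v-z\|_{\rm core}\lesssim NE. \tag{12}$$

It remains to attach the other points. In each cell $\gamma$, fix a four-point clique $\Theta_\gamma$ of a dock. Let $y$ be an unused point of $\gamma$, and let $x$ be any core point of $\gamma$ or of an adjacent cell. Applying (1) twice gives two vertices of $\Theta_\gamma$ such that the unit vectors from $y$ to them and to $x$ have determinant at least $c$ in absolute value. Join $y$ to these three points.

Do this for every unused $y$, choosing each eligible $x$ at least once in each cell. This is possible for large $h_0$. The graph now has $3n-6$ edges. Their lengths are bounded in terms of $\Lambda$, so $G\subset G_r$ if $r_0$ is large. Degrees are bounded because $X$ is separated.

The error $|v_y-z(y)|$ is controlled by the three strains at $y$ and the errors at its three neighbors. So (12) extends to $\|v-z\|\lesssim N\|R_Gv\|$ on all of $X$. Together with Lemma 0.2, this proves property 3.

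Finally, every point of $\gamma$ is within boundedly many hops of $\Theta_\gamma$, and so are the cliques of adjacent cells. Any two points $x\ne y$ are joined by a chain of at most $C|x-y|$ adjacent cells. This gives the upper bound in property 2. The lower bound holds because all edges have length at most $r$. □

## Graph Construction Properties

**Invariance.** If all pairwise distances are distinct, order the points by their sorted lists of distances. Take the lexicographically first graph satisfying Theorem 0.2. Its three properties depend only on distances, so this choice commutes with relabeling and with $E(3)$.

**Completeness.** The usual generic separation guarantee follows from known rigidity theory, with no dihedral angles.

**Proposition 0.1.** *(Generic Completeness) Let $X$ have algebraically independent coordinates, with $n\ge5$ and $\lambda(G)>0$. Use lengths as edge features and $|x-\bar x|$ as node features. Then a maximally expressive one-layer GNN separates $(G,X)$ from every $(G',X')$ with $X'$ not congruent to $X$.*

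*Proof.* Suppose the outputs agree. Each length occurs at exactly two nodes, so $G'$ can be identified with $G$ with all features preserved. This step is the one used for FFGs (Anonymous).

The cone over $G$ remains generically rigid after any vertex is deleted, since what remains contains a spanning copy of $G$. Graphs with this property are generically globally rigid (Tanigawa 2015).

Place the apex at $o$ and vertex $i$ at $o+s_i(x_i-\bar x)$, with $o$ and the $s_i$ generic over $X$. This configuration is generic, because almost every list of $n$ vectors can be rescaled to have sum zero. The same operation on $X'$ gives the same edge lengths on the cone. Global rigidity then forces the centered Gram matrices of $X$ and $X'$ to agree. □

## Characterization of Prior Approaches

**Fundamental Forms Graphs** An FFG carries two features per edge, so it has the redundancy that Theorem 0.1 demands. Its limitation is planarity, whatever assignment to the template is used.

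**Proposition 0.2.** *(Genus-0 Meshes) Take a triangulated sphere on a solid cloud, with nondegenerate faces and maximum degree $\Delta$. Let $A$ collect the derivatives of its lengths and dihedral angles, weighted so that each has norm at most $C$. Then the seventh smallest eigenvalue of $A^\top A$ is at most $C\Delta/n$. Moreover, every $\kappa$-stable weighting has $\kappa\ge cn^{1/3}/\Delta$.*

*Proof.* Each measurement vanishes on translations and involves at most two adjacent faces. Hence $A^\top A\preceq C\,L\otimes I_3$, where $L$ is the graph Laplacian. For a planar graph, the $k$-th smallest eigenvalue of $L$ is $O(\Delta k/n)$ (Kelner et al. 2011). Take $k=3$. A stable weighting has bounded rows, because $\mathcal E(v)\le C\|v\|^2$. Comparing with Lemma 0.2 gives the last claim. □

**Rigidity Expanders** Lew et al. (2025) construct 7-regular graphs with stiffness bounded below in $\mathbb R^3$. They also obtain this for minimally rigid graphs with hubs of linear degree. There the positions may be chosen and edge lengths are unrestricted. By Lemma 0.2, constant stiffness is impossible with short edges on a solid cloud. For well-shaped, stiffly connected tetrahedral trusses, Kyng et al. (2018) prove the lower bound $cn^{-1}\operatorname{diam}^{-4}$.

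**Isostatic Lattices** Guest and Hutchinson (2003) showed that an infinite periodic framework cannot be both statically and kinematically determinate. Soft modes of periodic lattices at the critical edge count are studied by Kane and Lubensky (2014), and in three dimensions by Baardink et al. (2018). In the periodic case, the parity argument of Step 3 is a short Bloch-wave computation. For disordered packings, Wyart, Nagel, and Witten (2005) give a physical cutting argument that assumes spatially extended modes. Theorem 0.1 needs no periodicity, randomness or assumption on modes.

**Borrowed Tools** The operators $\nu_q$ are the subadditive quantities of homogenization theory (Dal Maso and Modica 1986; Armstrong, Kuusi, and Mourrat 2019). Computing with linkages goes back to Kempe (1876). Each layer of Lemma 0.4 adapts the augmented system for least squares (Björck 1967).

## Concluding Remarks

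On solid clouds, $3n-6$ short edges can reproduce the metric and nearly all the global stiffness of a radial cutoff graph. Uniformly stable neighborhood geometry costs a linear number of additional or nonlocal features.

Both theorems concern first-order stability. The constants in the construction are large, and we make no empirical claim. Two quantitative questions remain open. One is whether the logarithmic loss in Theorem 0.2 can be removed. The other is the best $\kappa$ for $3n-6$ short edges, which our results place between $c(\log n)^{1/7}$ and $n^{2/3}(\log n)^C$.

## References

Anonymous. Improving Local Connectivity in Sparse and Rigid Graphs. Anonymous submission.

Armstrong, S.; Kuusi, T.; and Mourrat, J.-C. 2019. *Quantitative Stochastic Homogenization and Large-Scale Regularity*. Springer.

Baardink, G.; Souslov, A.; Paulose, J.; and Vitelli, V. 2018. Localizing softness and stress along loops in 3D topological metamaterials. *PNAS*, 115.

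Batson, J.; Spielman, D. A.; and Srivastava, N. 2012. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41.

Björck, Å. 1967. Iterative refinement of linear least squares solutions I. *BIT*, 7.

Dal Maso, G.; and Modica, L. 1986. Nonlinear stochastic homogenization and ergodic theory. *Journal für die reine und angewandte Mathematik*, 368.

Diening, L.; Růžička, M.; and Schumacher, K. 2010. A decomposition technique for John domains. *Annales Academiae Scientiarum Fennicae Mathematica*, 35.

Guest, S. D.; and Hutchinson, J. W. 2003. On the determinacy of repetitive structures. *Journal of the Mechanics and Physics of Solids*, 51.

Jordán, T.; and Tanigawa, S. 2022. Rigidity of random subgraphs and eigenvalues of stiffness matrices. *SIAM Journal on Discrete Mathematics*, 36.

Kane, C. L.; and Lubensky, T. C. 2014. Topological boundary modes in isostatic lattices. *Nature Physics*, 10.

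Kelner, J. A.; Lee, J. R.; Price, G. N.; and Teng, S.-H. 2011. Metric uniformization and spectral bounds for graphs. *Geometric and Functional Analysis*, 21.

Kempe, A. B. 1876. On a general method of describing plane curves of the nth degree by linkwork. *Proceedings of the London Mathematical Society*, 7.

Kyng, R.; Peng, R.; Schwieterman, R.; and Zhang, P. 2018. Incomplete Nested Dissection. arXiv:1805.09442.

Lew, A.; Nevo, E.; Peled, Y.; and Raz, O. E. 2025. Rigidity expander graphs. *Combinatorica*, 45.

Sverdlov, Y.; and Dym, N. 2025. On the Expressive Power of Sparse Geometric MPNNs. In *ICLR*.

Tanigawa, S. 2015. Sufficient conditions for the global rigidity of graphs. *Journal of Combinatorial Theory, Series B*, 113.

Wang, S.-H.; Huang, Y.; Baker, J. M.; Sun, Y.-E.; Tang, Q.; and Wang, B. 2025. A Theoretically-Principled Sparse, Connected, and Rigid Graph Representation of Molecules. In *ICLR*.

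Wyart, M.; Nagel, S. R.; and Witten, T. A. 2005. Geometric origin of excess low-frequency vibrational modes in weakly connected amorphous solids. *Europhysics Letters*, 72.
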